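\documentclass[twoside,11pt]{article}

\usepackage{jmlr2e}
\usepackage{amsmath}
\usepackage{algorithm}
\usepackage{algorithmic}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{defn}{Definition}
\newtheorem{cor}{Corollary}
\newtheorem{prop}{Proposition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}

\ShortHeadings{Probable convexity and global optimization}{}
\firstpageno{1}

\begin{document}

\title{Probable convexity \\ and its exact reach in global optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\editor{}
\maketitle

\begin{abstract}%
A function is \emph{probably convex} when its Hessian at a random point is positive semidefinite with a probability $p$ close to one. The concept was proposed in the hope that such functions are easy to optimize, although their global minimum may hide in the exceptional set. We ask how good a point can actually be found, and determine the answer up to universal constants. We judge a point by the fraction $\tau$ of the domain that beats it by more than $\eps$. For a $G$-Lipschitz function with curvature at least $-L$, under any strongly log-concave reference measure, an annealing algorithm with $T$ function evaluations attains $\tau = O\big(L(1-p)/(\eps\log T)\big)$. This holds as soon as $T$ exceeds a polynomial in $\log(1/\tau)$ and $G/\eps$, in every dimension. Under the Gaussian measure we prove a matching lower bound for all algorithms, including those that use derivatives. Finally, we show that randomness is essential. Deterministic algorithms fail completely, and gradient descent with random restarts can be as poor as random search.
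\end{abstract}

\section{Introduction} \label{sec:intro}

Many objectives in probabilistic modeling are convex near typical points and non-convex elsewhere. \citet{ThanHo13} named this property \emph{probable convexity}: a function is $p$-convex if it is convex at a random point with probability at least $p$. They argued that the logistic-normal term in the Correlated Topic Model is probably concave, with $1-p$ exponentially small in the prior precision. They also made two general suggestions. The first is that probably convex functions can be optimized efficiently. The second is that stochastic algorithms are better suited to this task than deterministic ones. Their evidence for both was experimental, and the subsequent analysis by \citet{ThanDoan15} concerns convergence to stationary points.

The first suggestion cannot refer to the global minimum, since a deep well may sit in the exceptional set. The only benefit that is obvious comes from sampling: among $T$ random points, the best is roughly in the top fraction $1/T$ of the domain. This makes no use of convexity, and it is a long way from the exponentially small fraction $1-p$. So we ask: \emph{how far down the distribution of its own values can a $p$-convex function be minimized?}

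In this work we show that one can descend to the fraction $1-p$, and essentially no further. Suppose that the function is $G$-Lipschitz and its curvature is at least $-L$. We want a point that is beaten by more than $\eps$ on at most a fraction $\tau$ of the domain. Under the Gaussian measure, the smallest fraction attainable with $T$ queries is
\begin{equation} \label{eq:law}
\tau \;\asymp\; \frac{L\,(1-p)}{\eps\,\log T},
\end{equation}
with universal constants. The range of $T$ runs from a polynomial in $\log(1/\tau)$ and $G/\eps$ up to a power of $1/\tau$; Corollary~\ref{cor:sharp} lists the conditions. The upper bound holds for every strongly log-concave measure. It uses only function values, and it does not involve the dimension. Thus probable convexity gives an exponential speedup over random search, and a much larger budget improves $\tau$ only by a logarithm.

The closest earlier guarantees rest on other relaxations of convexity. \citet{Belloni15} and \citet{RisteskiLi16} treat functions that are uniformly close to a convex one, with a tolerance that shrinks as the dimension grows, and \citet{MangoubiVishnoi18} allow multiplicative errors as well. \citet{De21} treat an oracle that agrees with a convex function outside a set of small volume. \citet{Ma19} allow non-convexity inside a ball, at a cost exponential in its squared radius. We assume neither an underlying convex function nor any shape for the exceptional set. All we use is an $L^1$ bound on the negative curvature. To our knowledge, no optimization guarantee beyond random search was known under this assumption.

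The cornerstone of our analysis is the displacement interpolation of \citet{McCann97}. It joins two sets by segments that do not concentrate anywhere, so that most of them meet very little negative curvature. Related uses of segments and transport appear in Riemannian geometry \citep{CheegerColding96,CMS01}, also under integral curvature bounds \citep{Ketterer21}. The remaining framework is standard. It consists of annealing \citep{KalaiVempala06}, gradually lowered level sets \citep{AuBeck01}, conductance bounds that ignore small sets \citep{LovaszSimonovits93,RocknerWang01,Huang25}, and hitting times in place of mixing times \citep{Zhang17}. Our contributions are a dimension-free bound on the curvature met by the segments, its unbalanced form that produces the factor $\log T$, and the matching lower bound.

Finally, we confirm the second suggestion of \citet{ThanHo13} in the worst case. Probable convexity is of no use to a deterministic algorithm, and a random starting point does not rescue gradient descent.

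\textsc{Organization:}
Section~\ref{sec:concepts} sets up the problem. Section~\ref{sec:upper} presents the algorithm and its analysis, and Section~\ref{sec:lower} the matching lower bound. The role of randomness is studied in Section~\ref{sec:random}. Section~\ref{sec:conclusion} concludes.

\textsc{Notation:}
The letters $c$ and $C$ denote positive universal constants that may change from line to line. Logarithms are natural and all sets are Borel. We also write:

\noindent
\begin{tabular}{rl}
$\Omega$: & an open convex subset of $\R^n$; $S^c$ means $\Omega\setminus S$. \\
$|x|$, $s_+$: & the Euclidean norm of $x$, and $\max\{s,0\}$. \\
$f''$: & the Hessian of $f$; its least eigenvalue is $\lambda_{\min}(f'')$. \\
$\gamma$: & the standard Gaussian measure on $\R^n$. \\
$\varphi$, $\bar\Phi$: & the density and the upper tail of the standard normal law on $\R$. \\
$\|\cdot\|_{TV}$: & the total variation distance, with values in $[0,1]$.
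\end{tabular}

\section{Probable convexity and quantiles} \label{sec:concepts}

Let $\nu$ be a probability measure on $\Omega$, called the \emph{reference measure}, and let $f:\Omega\to\R$ be twice continuously differentiable. Of the readings of probable convexity in \citet{ThanHo13}, we take the one in which the function is fixed and the point is random.

\begin{defn}[probable convexity and defect]
Let $w(x) = \big(-\lambda_{\min}(f''(x))\big)_+$. The function $f$ is \emph{$p$-convex} if $\nu(w=0)\ge p$. Its \emph{defect} is $W=\int w\,d\nu$.
\end{defn}

If $f$ is $p$-convex and $f''\succeq -LI$ everywhere, then $W\le L(1-p)$. Some control of this kind is needed. Indeed, on a bounded domain any Lipschitz function can be approximated by a piecewise affine one. After smoothing the creases, the approximation is $p$-convex with $p$ as close to $1$ as we like.

Some condition on $\nu$ is needed as well. If $\nu$ is spread over many separated balls and $f$ is constant on each, then $f$ is $1$-convex, and yet the best ball can only be found by exhaustive search. We say that $\nu$ is \emph{$\kappa$-strongly log-concave} if it has a density $e^{-V}$ on $\Omega$ with $V(x)-\kappa|x|^2/2$ convex. We omit $\kappa$ when it equals $1$, and say \emph{log-concave} when it equals $0$.

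\begin{defn}[quantile solution]
Let $q_\tau=\inf\{a:\nu(f\le a)\ge\tau\}$. A point $x$ is an \emph{$(\eps,\tau)$-solution} if $f(x)\le q_\tau+\eps$.
\end{defn}

The points that beat such a solution by more than $\eps$ have measure at most $\tau$. Judging a point by its quantile is familiar from ordinal optimization \citep{Ho92}. Random search finds an $(\eps,\tau)$-solution with about $1/\tau$ evaluations, and our aim is a polynomial in $\log(1/\tau)$.

We measure cost by the number of queries to $f$. Our algorithm only evaluates $f$. Our lower bounds allow \emph{local queries}, which reveal $f$ on an arbitrarily small neighborhood of the queried point, and hence all of its derivatives there.

\section{An algorithm for probably convex functions} \label{sec:upper}

Algorithm~\ref{alg:anneal} keeps a low temperature $\eta$ fixed and slowly lowers a level $a$. At level $a$ it runs a Metropolis chain for the measure $g_a\nu$, where
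\[
g_a(x)=\exp\big(-(f(x)-a)_+/\eta\big).
\]
Below the level the weight is constant, so the chain has no incentive to descend further. This keeps its law spread out, and therefore away from the exceptional set.

\begin{algorithm}[t]
\caption{Annealing by levels}
\label{alg:anneal}
\begin{algorithmic}
\STATE {\bfseries Input:} $f$, $\nu$, positive numbers $G,\eps,\tau$, and an integer $N$.
\STATE If $N^3\tau>1/2$, return the best of $N^{10}$ independent draws from $\nu$.
\STATE Set $k=\log(1/\tau)$, \; $\eta=\eps/(2k)$, \; $h=\eta^2/(12kG^2)$.
\STATE Draw $x_0$ and $x$ independently from $\nu$, and set $a_0=f(x_0)+8G+\eps$.
\FOR{$j=1,\dots,N$}
\STATE Set $a=a_j=a_0-j\eta$, and repeat the following step $N^9$ times:
\STATE \quad draw $y\sim\mathcal N(x,hI)$, then $x'\sim\nu_y$, where $\nu_y(dx')\propto e^{-|x'-y|^2/(2h)}\,\nu(dx')$;
\STATE \quad with probability $\frac12\min\{1,g_a(x')/g_a(x)\}$, replace $x$ by $x'$.
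\ENDFOR
\STATE Return the evaluated point with the least value of $f$.
\end{algorithmic}
\end{algorithm}

The proposal is one step of the proximal sampler of \citet{LeeShenTian21} for $\nu$, and it does not involve $f$. For $\nu=\gamma$ it is explicit, $x'\sim\mathcal N\big(x/(1+h),\,(1-(1+h)^{-2})I\big)$, which is the Crank--Nicolson proposal of \citet{Cotter13}. In general we assume that $\nu$ and $\nu_y$ can be sampled. These are ordinary log-concave sampling problems \citep{LovaszVempala07}.

\begin{thm} \label{thm:upper}
Let $\nu$ be strongly log-concave, and let $f$ be $G$-Lipschitz with defect $W$. Let $\eps>0$, $0<\tau\le 1/e$, $k=\log(1/\tau)$, and let $N\ge 2\cdot10^4\,k^2(1+G/\eps)$ be an integer. If
\begin{equation} \label{eq:hyp}
W\le \frac{\eps\,\tau\log N}{64},
\end{equation}
then Algorithm~\ref{alg:anneal} returns an $(\eps,\tau)$-solution with probability at least $9/10$. It evaluates $f$ at most $N^{10}+2$ times.
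\end{thm}

We have not tried to optimize the exponent. The absence of $n$ does not contradict the lower bounds for derivative-free convex optimization, because our target is a quantile and not the minimum. A similar independence of the dimension is known for sampling with convex Lipschitz potentials \citep{Gopi22}.

Every admissible $N$ has $\log N>64/7$, which gives the following answer to our question.

\begin{cor} \label{cor:p}
Let $\nu$ be strongly log-concave, and let $f$ be $G$-Lipschitz and $p$-convex with $f''\succeq-LI$. Whenever $7L(1-p)/\eps\le\tau\le1/e$, an $(\eps,\tau)$-solution can be found with probability $9/10$ by a number of evaluations that is polynomial in $\log(1/\tau)$ and $G/\eps$.
\end{cor}

\citet{ThanHo13} also measure probable convexity by the fraction of the volume of a bounded domain. This case, which includes the simplex, is covered too.

\begin{cor} \label{cor:bounded}
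Let $\nu$ be log-concave on a domain of diameter $D$. If $D^2W\le\eps\tau\log N/256$ for an integer $N\ge Ck^2(1+GD/\eps)$, then an $(\eps,\tau)$-solution can be found with probability $9/10$ by $N^{10}+2$ evaluations.
\end{cor}

\begin{proof}
Rescale so that $D=1$, and fix $z\in\Omega$. The probability measure $\nu'\propto e^{-|x-z|^2/2}\nu$ is strongly log-concave, and $\nu/2\le\nu'\le2\nu$. Under $\nu'$ the defect is at most $2W$ and the $(\tau/2)$-quantile is at most $q_\tau$. Apply Theorem~\ref{thm:upper} to $\nu'$ and $\tau/2$.
\end{proof}

We will use the following standard concentration inequality several times \citep{Ledoux01}. If $\mu$ is $\kappa$-strongly log-concave and $F$ is $G$-Lipschitz, then
\begin{equation} \label{eq:conc}
\int e^{\lambda(F-\int F d\mu)}\,d\mu\le e^{\lambda^2G^2/(2\kappa)}\qquad\text{for all real }\lambda .
\end{equation}
In particular, each tail of $F-\int F\,d\mu$ beyond $s>0$ has measure at most $e^{-\kappa s^2/(2G^2)}$. This also provides a simple source of probably convex functions.

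\begin{cor} \label{cor:average}
Let $\nu$ be strongly log-concave and let $f$ be $G$-Lipschitz. Assume that $f''$ is $\rho$-Lipschitz in the operator norm and that $\int\lambda_{\min}(f'')\,d\nu\ge\lambda>0$. Then the conclusion of Corollary~\ref{cor:p} holds whenever $7\rho^2e^{-\lambda^2/(2\rho^2)}/(\lambda\eps)\le\tau\le1/e$.
\end{cor}

\begin{proof}
The function $\lambda_{\min}(f'')$ is $\rho$-Lipschitz. Hence
$W\le\int_0^\infty e^{-(\lambda+s)^2/(2\rho^2)}ds\le(\rho^2/\lambda)\,e^{-\lambda^2/(2\rho^2)}$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:upper}} \label{sec:proof-upper}

Write $q=q_\tau$, so that $\nu(f\le q)\ge\tau$. If $N^3\tau>1/2$, random search fails with probability at most $(1-\tau)^{N^{10}}\le e^{-N^7/2}$. For the rest of Section~\ref{sec:upper} we therefore assume the hypotheses of Theorem~\ref{thm:upper} together with
\begin{equation} \label{eq:standing}
N^3\tau\le1/2,\qquad\text{and hence}\qquad \log N\le k .
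\end{equation}

Let $m_a=g_a\nu$, $Z_a=m_a(\Omega)$ and $\pi_a=m_a/Z_a$. Denote by $R(x,dx')$ the proposal kernel. If $x\sim\nu$, then given $y$ the points $x$ and $x'$ are independent with law $\nu_y$. So the measure $\nu(dx)R(x,dx')$ is symmetric. Consequently the kernel $P_a$ of one step at level $a$ is reversible with respect to $\pi_a$. It stays put with probability at least $1/2$, so its spectrum on $L^2(\pi_a)$ lies in $[0,1]$. The flow out of a set $S$ is
\begin{equation} \label{eq:flow}
Q_a(S)=\int_S P_a(x,S^c)\,m_a(dx)
=\frac14\iint_{\mathrm{cross}}\min\{g_a(x),g_a(x')\}\,\nu(dx)R(x,dx'),
\end{equation}
where ``cross'' is the set of pairs with exactly one point in $S$.

The next theorem is the only place where probable convexity enters. Its proof is given in Section~\ref{sec:proof-flow}.

\begin{thm} \label{thm:flow}
For every level $a$ and every set $S\subseteq\Omega$, the following hold.
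\begin{enumerate}
\item[(i)] If $M=\min\{m_a(S),m_a(S^c)\}\ge N\tau$, then $Q_a(S)\ge M/N$.
\item[(ii)] If $a\ge q+\eps/2$, $m_a(S)\ge N\tau$ and $S\cap\{f\le q\}=\emptyset$, then $Q_a(S)\ge\tau/N$.
\end{enumerate}
\end{thm}

Part (i) says that large sets communicate with each other, which lets the annealing proceed while $Z_a$ is much larger than $\tau$. Part (ii) says that they also communicate with the much smaller target, which finishes the search.

\begin{lem} \label{lem:chain}
Let $B=\{f\le q+\eps\}$ and $\ell=N^9$, and assume $Z_a\ge N^3\tau/e$.
\begin{enumerate}
\item[(a)] Every probability measure $\mu\le e\,\pi_a$ satisfies $\|\mu P_a^\ell-\pi_a\|_{TV}\le8N^{-2}$.
\item[(b)] If also $Z_a\le N^3\tau$ and $a\ge q+\eps/2$, then the chain started from $\pi_a$ stays outside $B$ at all times $0,\dots,\ell$ with probability at most $1/50$.
\end{enumerate}
\end{lem}

\begin{proof}
Drop the index $a$. Let $\mathcal E(u)=\langle u,(I-P)u\rangle_\pi=\frac12\iint(u(x)-u(x'))^2\,\pi(dx)P(x,dx')$. For bounded $u\ge0$, the layer-cake formula and the Cauchy--Schwarz inequality give
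\begin{equation} \label{eq:coarea}
\frac1Z\int_0^\infty Q(\{u>s\})\,ds=\frac12\iint|u(x)-u(x')|\,\pi(dx)P(x,dx')\le\sqrt{\mathcal E(u)} .
\end{equation}
We also use the bound $\lambda^{2\ell}(1-\lambda)\le1/(2\ell)$ for $\lambda\in[0,1]$.

(a) Let $u_0=d\mu/d\pi$. The density of $\mu P^\ell$ is $u=P^\ell u_0$, and $0\le u\le e$. Since $\|u_0\|_{L^2(\pi)}^2\le e$, the spectral theorem gives $\mathcal E(u)\le e/(2\ell)$. By Theorem~\ref{thm:flow}(i), every set $S$ satisfies
\[
\min\{\pi(S),\pi(S^c)\}\le NQ(S)/Z+N\tau/Z .
\]
Take $S=\{u>s\}$ and integrate over $s\in[0,e]$. If $u^*$ is a median of $u$, then (\ref{eq:coarea}) yields
\[
\int|u-u^*|\,d\pi\le N\sqrt{e/(2\ell)}+e^2N^{-2}\le8N^{-2}.
\]
As $\int u\,d\pi=1$, the left side is at least $\frac12\int|u-1|\,d\pi=\|\mu P^\ell-\pi\|_{TV}$.

(b) Let $\Pi$ be multiplication by $1_{B^c}$. The probability of avoiding $B$ when starting at $x$ is $u(x)$, where $u=(\Pi P\Pi)^\ell\,1_{B^c}$. The operator $\Pi P\Pi$ is self-adjoint with spectrum in $[0,1]$, and $u=\Pi u$. Hence $\mathcal E(u)=\langle u,(I-\Pi P\Pi)u\rangle_\pi\le1/(2\ell)$.

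Suppose that $\int u\,d\pi>1/50$. For $0\le s\le1/100$, the set $\{u>s\}$ then has $\pi$-measure at least $1/100$, and so $m$-measure at least $N^3\tau/(100e)\ge N\tau$. It is disjoint from $B$. Theorem~\ref{thm:flow}(ii) gives $Q(\{u>s\})/Z\ge N^{-4}$. By (\ref{eq:coarea}) we get $N^{-4}/100\le(2N^9)^{-1/2}$, that is $2N\le10^4$. This is a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
Let $\bar f=\int f\,d\nu$. By (\ref{eq:conc}) we have $\bar f-G\sqrt{2k}\le q\le\bar f+4G$. Moreover, $|f(x_0)-\bar f|\le4G$ with probability at least $1-2e^{-8}>0.999$. Fix such an $x_0$. Then $a_0\ge\bar f+4G+\eps$, and therefore
\[
q+\eps\le a_0\le q+\eps+14G\sqrt k,\qquad Z_{a_0}\ge1-e^{-8}>0.999 .
\]
Both $\nu$ and $\pi_{a_0}$ dominate $m_{a_0}$, so $\|\nu-\pi_{a_0}\|_{TV}\le0.001$. Since $N\eta\ge10^4k(\eps+G)$, the last level satisfies $a_N<q$.

For each $j\ge1$ we have $g_{a_j}\le g_{a_{j-1}}\le e\,g_{a_j}$. Hence
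\begin{equation} \label{eq:warm}
Z_{a_j}\ge Z_{a_{j-1}}/e\qquad\text{and}\qquad\pi_{a_{j-1}}\le e\,\pi_{a_j}.
\end{equation}
Let $J$ be the first index for which $Z_{a_J}\le N^3\tau$ or $a_J<q+\eps/2+\eta$. The bounds above, with (\ref{eq:standing}) and $\eta\le\eps/2$, show that $1\le J\le N$. By minimality and (\ref{eq:warm}), every $j\le J$ has $Z_{a_j}\ge N^3\tau/e$ and $a_j\ge q+\eps/2$. Apply Lemma~\ref{lem:chain}(a) to the phases $1,\dots,J-1$ in turn. It shows that the law of $x$ at the start of phase $J$ is within $0.001+8/N$ of $\pi_{a_{J-1}}$ in total variation.

We claim that phase $J$, if started from $\pi_{a_J}$, avoids $B$ with probability at most $1/50$. If $Z_{a_J}\le N^3\tau$, this is Lemma~\ref{lem:chain}(b). Otherwise $a_J<q+\eps/2+\eta$. Outside $B$ we then have $g_{a_J}\le e^{1-\eps/(2\eta)}=e\tau$, so that $\pi_{a_J}(B^c)\le e/N^3$. This proves the claim.

By (\ref{eq:warm}), the same probability is at most $e/50$ when the phase starts from $\pi_{a_{J-1}}$. Altogether, the algorithm fails to visit $B$ with probability at most $0.002+8/N+e/50<0.1$.
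\end{proof}

\subsection{Proof of Theorem \ref{thm:flow}} \label{sec:proof-flow}

We need one result from optimal transport. It follows from the Monge--Amp\`ere equation and the concavity of $\log\det$; see also \citet[Chapters 4 and 5]{Villani03}.

\begin{thm}[\citealp{McCann97}] \label{thm:mccann}
Let $r_0,r_1$ be probability densities on $\R^n$ with finite second moments, and let $(X,Y)$ be their optimal coupling for the quadratic cost. For each $t\in[0,1]$, the point $X_t=(1-t)X+tY$ has a density $r_t$, and almost surely
\[
r_t(X_t)\le r_0(X)^{1-t}\,r_1(Y)^t .
\]
\end{thm}

Strong log-concavity adds a factor that penalizes long segments.

\begin{lem} \label{lem:transport}
Let $\rho_0\nu$ and $\rho_1\nu$ be probability measures with bounded $\rho_0,\rho_1$, and let $(X,Y)$ be their optimal coupling. For each $t\in[0,1]$ and each measurable $\phi\ge0$,
\[
\E\left[\phi(X_t)\,\frac{e^{t(1-t)|X-Y|^2/2}}{\rho_0(X)^{1-t}\rho_1(Y)^t}\right]\le\int\phi\,d\nu .
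\]
\end{lem}

\begin{proof}
Let $\rho_t=r_te^V$ be the density of $X_t$ with respect to $\nu$. Strong convexity gives $V(X_t)\le(1-t)V(X)+tV(Y)-t(1-t)|X-Y|^2/2$. Together with Theorem~\ref{thm:mccann}, this shows that the fraction in the expectation is at most $1/\rho_t(X_t)$. Finally, $\E[\phi(X_t)/\rho_t(X_t)]\le\int\phi\,d\nu$.
\end{proof}

The failure of convexity along a segment grows with the square of its length. The next lemma shows that the Gaussian factor absorbs this growth completely, which is why no diameter or dimension appears in (\ref{eq:hyp}).

\begin{lem} \label{lem:segments}
In the setting of Lemma~\ref{lem:transport}, assume $\rho_0\le1/M_0$ and $\rho_1\le1/M_1$. Put $\xi_s=s(1-s)|X-Y|^2\,w(X_s)$. Then
\begin{equation} \label{eq:xi}
\E\,\xi_s\le\frac{W}{M_0^{1-s}M_1^s},\qquad\qquad \E\,e^{|X-Y|^2/8}\le\frac1{\sqrt{M_0M_1}} .
\end{equation}
Moreover, the gap $\Delta_t=f(X_t)-(1-t)f(X)-tf(Y)$ satisfies, for all $t\in[0,1]$,
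\begin{equation} \label{eq:gap}
\Delta_t\le\int_0^1\xi_s\,ds\qquad\text{and}\qquad
\Delta_t\le\int_0^{1/2}\xi_s\,ds+2t\int_0^1\xi_s\,ds .
\end{equation}
\end{lem}

\begin{proof}
Since $u\le e^{u/2}$ for all $u\ge0$, the first bound in (\ref{eq:xi}) follows from Lemma~\ref{lem:transport} with $\phi=w$. The second follows with $\phi=1$ and $t=1/2$.

Let $\Gamma(t,s)=\min\{t,s\}(1-\max\{t,s\})$ be the Green function of $[0,1]$. Then
\[
\Delta_t=-\int_0^1\Gamma(t,s)\,\frac{d^2}{ds^2}f(X_s)\,ds\le\int_0^1\Gamma(t,s)\,|X-Y|^2\,w(X_s)\,ds .
\]
We always have $\Gamma(t,s)\le s(1-s)$. For $s\ge1/2$ we also have $\Gamma(t,s)\le t(1-s)\le2t\,s(1-s)$. These two bounds give (\ref{eq:gap}).
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:flow}]
Write $g=g_a$ and $m=m_a$. In case (ii) put $M=\tau$, so that in both cases $M\ge\tau$ and we must prove $Q_a(S)\ge M/N$. Let $\psi(x)=R(x,S)$, and define
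\[
U=\{x\in S:\psi(x)<2/3\}\cup\{x\in S^c:\psi(x)>1/3\}.
\]
From each point of $U$, the proposal crosses between $S$ and $S^c$ with probability more than $1/3$.

\emph{Step 1: it suffices to bound $m(U)$ from below.}
The measure $\nu_y$ is $(1/h)$-strongly log-concave. Apply (\ref{eq:conc}) given $y$ to the independent points $x$ and $x'$. Under $\nu(dx)R(x,dx')$, the event $|f(x)-f(x')|>\eta$ thus has probability at most $2e^{-\eta^2/(4hG^2)}=2\tau^3$. Outside this event, $\min\{g(x),g(x')\}\ge g(x)/e$. Since $g\le1$, formula (\ref{eq:flow}) gives
\[
Q_a(S)\ge\frac1{4e}\left(\frac{m(U)}3-2\tau^3\right).
\]
By (\ref{eq:standing}) we have $\tau^3\le M/N$. As $41/3-2>4e$, it is enough to show that
\begin{equation} \label{eq:goal}
m(U)\ge41M/N .
\end{equation}
We may assume $m(U)\le M/2$, because otherwise (\ref{eq:goal}) is clear.

\emph{Step 2: the segments.}
Let $S_0=S\setminus U$. Let $S_1=S^c\setminus U$ in case (i), and $S_1=\{f\le q\}\setminus U$ in case (ii). Put $M_i=m(S_i)$. In case (ii) we have $g=1$ on $\{f\le q\}$. Hence in both cases
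\[
M_0\ge N\tau/2,\qquad \min\{M_0,M_1\}\ge M/2 .
\]
Let $(X,Y)$ be the optimal coupling for the densities $\rho_i=g1_{S_i}/M_i\le1/M_i$. Call the segment from $X$ to $Y$ \emph{good} if
\begin{equation} \label{eq:good}
|X-Y|\le5\sqrt k\qquad\text{and}\qquad g(X_t)\ge e^{-1}g(X)^{1-t}g(Y)^t\quad\text{for all }t\in[0,1].
\end{equation}
We claim that it is good with probability at least $1/2$. By (\ref{eq:xi}) and Markov's inequality, the first condition fails with probability at most $(2/\tau)e^{-25k/8}\le1/4$. We next show that the second fails with probability at most $1/4$.

In case (i), both $M_0$ and $M_1$ are at least $N\tau/2$. Use (\ref{eq:xi}) and (\ref{eq:hyp}), and then $\log N\le k$ and $N\ge k^2$:
\[
\E\int_0^1\xi_s\,ds\le\frac{\eps\log N}{32N}\le\frac{\eps}{32k}=\frac\eta{16}.
\]
So with probability at least $15/16$ we have $\Delta_t\le\eta$ for all $t$. The function $s\mapsto(s-a)_+$ is convex, nondecreasing and $1$-Lipschitz, and the second condition in (\ref{eq:good}) follows.

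In case (ii) we only know that $M_1\ge\tau/2$. Now (\ref{eq:xi}) and (\ref{eq:hyp}) give $\E\,\xi_s\le\frac{\eps}{32}N^{s-1}\log N$. Integrating in $s$ cancels the logarithm:
\[
\E\int_0^1\xi_s\,ds\le\frac\eps{32},\qquad\qquad
\E\int_0^{1/2}\xi_s\,ds\le\frac{\eps}{32\sqrt N}\le\frac\eta{16}.
\]
With probability at least $1-1/8-1/16$, these two integrals are at most $\eps/4$ and $\eta$ respectively. The second bound in (\ref{eq:gap}) then gives $\Delta_t\le\eta+t\eps/2$. Since $f(Y)+\eps/2\le q+\eps/2\le a$, we obtain
\[
(f(X_t)-a)_+\le(1-t)(f(X)-a)_++\eta\qquad\text{for all }t.
\]
As $g(Y)=1$, this is the second condition in (\ref{eq:good}). The claim is proved.

\emph{Step 3: good segments pass through $U$.}
The proposal depends on $x$ only through $\mathcal N(x,hI)$. Therefore
\[
|\psi(x)-\psi(z)|\le\|\mathcal N(x,hI)-\mathcal N(z,hI)\|_{TV}\le|x-z|/\sqrt{2\pi h}.
\]
We have $\psi(X)\ge2/3$ and $\psi(Y)\le1/3$, and every point with $1/3<\psi<2/3$ belongs to $U$. So each segment has length at least $\sqrt{2\pi h}/3\ge0.8\sqrt h$ inside $U$. For a good segment this implies
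\[
\int_0^11_U(X_t)\,dt\ge\frac{0.8\sqrt h}{5\sqrt k}\ge\frac{\eps}{44k^2G}\ge\frac{450}N .
\]
Apply Lemma~\ref{lem:transport} with $\phi=g1_U$, keep only the good segments, and drop the Gaussian factor. By (\ref{eq:good}), for each $t$,
\[
m(U)\ge e^{-1}M_0^{1-t}M_1^t\,\Pr(\text{the segment is good and }X_t\in U).
\]
Integration over $t$ yields $m(U)\ge e^{-1}\cdot\frac M2\cdot\frac12\cdot\frac{450}N\ge41M/N$, which is (\ref{eq:goal}).
\end{proof}

\section{A matching lower bound} \label{sec:lower}

We next show that condition (\ref{eq:hyp}) is optimal up to a constant factor, including its logarithm.

\begin{thm} \label{thm:lower}
There are universal constants $c,C>0$ with the following property. Let $\nu=\gamma$, $k=\log(1/\tau)$ and $T\ge2$, and assume
\begin{equation} \label{eq:range}
\log T\le ck,\qquad n\ge C\log T,\qquad G\ge C\eps\sqrt k,\qquad L\ge C\eps\log T .
\end{equation}
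For every randomized algorithm with at most $T$ local queries, there is a smooth $G$-Lipschitz function $f$ with $f''\succeq-LI$ that is $p$-convex for some $p$ with
\[
L(1-p)\le C\eps\tau\log T,
\]
and on which the algorithm returns an $(\eps,\tau)$-solution with probability at most $1/T$.
\end{thm}

Combining this with Theorem~\ref{thm:upper} for $N=\lfloor(T-2)^{1/10}\rfloor$, we arrive at the precise form of (\ref{eq:law}).

\begin{cor} \label{cor:sharp}
Let $\nu=\gamma$, and assume (\ref{eq:range}) and $T\ge(Ck^2G/\eps)^{10}$. Consider the class of $G$-Lipschitz, $p$-convex functions with $f''\succeq-LI$. If $L(1-p)\le c\,\eps\tau\log T$, then $T$ evaluations suffice to find an $(\eps,\tau)$-solution with probability $9/10$ on the whole class. If $L(1-p)\ge C\eps\tau\log T$, then no algorithm with $T$ local queries does so with probability above $1/T$.
\end{cor}

For example, let $1-p=e^{-\alpha n}$ and $\tau=e^{-\beta n}$, and take $\eps=1$ and $G=L=n^2$. For fixed $\beta<\alpha$ the problem is solved in polynomial time. For fixed $\beta>\alpha$ it requires $e^{\Omega(n)}$ queries.

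\subsection{Proof of Theorem \ref{thm:lower}}

The idea is to surround a plateau with convex walls and to hide a shallow step in a random direction on it. Hiding a random direction is classical \citep{NemirovskiYudin83,RisteskiLi16}. The walls make the plateau small, and this is what gives $\log T$ in place of $\log(1/\tau)$.

Write $x=(x_1,z)$ with $z\in\R^d$ and $d=n-1$, and put $r=\sqrt{96\log T}$. We have $\bar\Phi(r+1/r)\ge e^{-r^2}$, which is at least $4\tau$ by (\ref{eq:range}). So we can choose $b\ge0$ with
\begin{equation} \label{eq:b}
\bar\Phi(b)\,\bar\Phi(r+1/r)=2\tau .
\end{equation}
Then $\bar\Phi(b)\ge\tau$, and hence $b\le\sqrt{2k}$.

\emph{The functions.}
Let $\chi$ be smooth and convex with $\chi(s)=|s|/2$ for $|s|\ge\eps$, and let $\Psi(s,s')=(s+s')/2+\chi(s-s')$. This smoothed maximum is convex, and its two partial derivatives are nonnegative with sum $1$. It lies between $\max\{s,s'\}$ and $\max\{s,s'\}+\eps/2$, and it equals the maximum when $|s-s'|\ge\eps$. The walls are given by the smooth, convex, $G$-Lipschitz function
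\[
H(x)=\Psi\Big(G(x_1+b),\;G\big(\sqrt{1+|z|^2}-3\sqrt d\big)\Big).
\]
Let $\zeta$ be smooth, equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$, with $0\le\zeta'\le2$. Put $\omega=8\eps r/L$, which is at most $1/(2r)$ by (\ref{eq:range}). Define the step $\sigma$ by $\sigma(s)=0$ for $s\le r$ and
\[
\sigma'(s)=-4\eps r\left[\zeta\Big(\frac{s-r}\omega\Big)-\zeta\Big(\frac{s-r-1/(2r)}\omega\Big)\right].
\]
It is nonincreasing, and equals $-2\eps$ on $[r+1/r,\infty)$. Also $|\sigma'|\le4\eps r\le G$ and $\sigma''\ge-L$, while $\sigma''\ge0$ outside $[r,r+\omega]$. For a unit vector $u\in\R^d$, let
\[
f_u(x)=\Psi\big(\sigma(\langle u,z\rangle),\,H(x)-4\eps\big),\qquad
f_*(x)=\Psi\big(0,\,H(x)-4\eps\big)\ge0 .
\]
The function $f_u$ is $G$-Lipschitz. Where $H>5\eps$, both $f_u$ and $f_*$ equal $H-4\eps$. Where $H\le5\eps$, we have
\begin{equation} \label{eq:plateau}
x_1\le-b+5\eps/G\qquad\text{and}\qquad|z|\le4\sqrt d .
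\end{equation}

\emph{Probable convexity.}
Let $\tilde u=(0,u)$. By the chain rule and the convexity of $\Psi$ and $H$, we have $f_u''\succeq(\partial_1\Psi)\,\sigma''(\langle u,z\rangle)\,\tilde u\tilde u^{t}$. Hence $f_u''\succeq-LI$. A negative eigenvalue can occur only where $H\le5\eps$ and $\langle u,z\rangle\in[r,r+\omega]$. By (\ref{eq:plateau}), this set has measure
\[
1-p\le\bar\Phi(b-5\eps/G)\;\omega\,\varphi(r).
\]
The elementary bound $\varphi(s)/\bar\Phi(s)\le1+s_+$ controls the logarithmic derivative of $\bar\Phi$. Since $5\eps/G\le1/\sqrt k$ and $b\le\sqrt{2k}$, it gives $\bar\Phi(b-5\eps/G)\le C\bar\Phi(b)$. It also gives $\varphi(r)\le Cr\,\bar\Phi(r+1/r)$. With (\ref{eq:b}) we conclude that $L(1-p)\le C\eps\tau r^2$, as required.

\emph{The quantile.}
On the set $\{x_1\le-b,\ |z|\le2\sqrt d,\ \langle u,z\rangle\ge r+1/r\}$ we have $H\le\eps/2$, and so $f_u=-2\eps$. By (\ref{eq:conc}) and (\ref{eq:range}), $\gamma(|z|>2\sqrt d)\le e^{-d/2}\le\frac12\bar\Phi(r+1/r)$. By (\ref{eq:b}) the set therefore has measure at least $\tau$. Thus $q_\tau\le-2\eps$, and every $(\eps,\tau)$-solution has a negative value.

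\emph{The algorithm.}
Fix its random choices and run it on $f_*$. This gives at most $T+1$ points, namely the queries and the output. The functions $f_u$ and $f_*$ agree near a point unless $H\le5\eps$ and $\langle u,z\rangle\ge r$ there. Draw $u$ uniformly from the sphere, and recall the cap bound $\Pr(u_1\ge s)\le e^{-ds^2/2}$ for $s\ge0$. By (\ref{eq:plateau}), disagreement at a given point has probability at most $e^{-r^2/32}=T^{-3}$. So with probability at least $1-(T+1)T^{-3}\ge1-1/T$, the run on $f_u$ is identical to the run on $f_*$, and its output has a nonnegative value. Averaging over the random choices shows that some fixed $u$ satisfies the theorem. \hfill$\blacksquare$

\section{Why is randomness needed?} \label{sec:random}

Algorithm~\ref{alg:anneal} injects noise at every step. In this section we examine two cheaper alternatives, with $\nu=\gamma$ throughout.

\subsection{Algorithms with few random bits}

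A deterministic algorithm can be defeated by placing the exceptional set around its queries.

\begin{prop} \label{prop:det}
Consider an algorithm with at most $T$ local queries and $b$ random bits, and let $\delta=2^b(T+1)(16e/n)^{n/2}$. There is a smooth $C\eps$-Lipschitz function $f:\R^n\to[0,2\eps]$ with $f''\succeq-C\eps I$ that vanishes on an open set of measure at least $1-\delta$, and on which the algorithm always returns a point of value $2\eps$.
\end{prop}

\begin{proof}
Run the algorithm on the constant function $2\eps$ with every string of bits. Collect all queries and outputs in a set $A$, which has at most $2^b(T+1)$ points. Let $\chi:\R^n\to[0,1]$ be a smooth radial function that equals $1$ on $\{|x|\le2\}$ and $0$ on $\{|x|\ge3\}$, with $|\nabla\chi|\le C$ and $\|\chi''\|\le C$. Let $f$ be the convolution of $2\eps\max_{y\in A}\chi(x-y)$ with a smooth probability density supported in the unit ball. Maxima and averages preserve the Lipschitz bound and the lower bound on the curvature. Near each point of $A$ we have $f=2\eps$, so every run is unchanged. Outside the closed balls of radius $4$ around these points we have $f=0$. Each such ball has Gaussian measure at most $(16e/n)^{n/2}$.
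\end{proof}

The function is $(1-\delta)$-convex. So even for $1-p=e^{-n}$, a deterministic algorithm needs $n^{\Omega(n)}$ queries to avoid returning a global \emph{maximizer}.

\subsection{Gradient descent from a random start}

A random starting point escapes the previous construction. However, gradient descent can still move into an exponentially rare set before it has made any real progress.

\begin{thm} \label{thm:gd}
For all large $n$ there is a smooth $(1-e^{-c\sqrt n})$-convex function $f$, with $|\nabla f|\le C\sqrt n$ and $\|f''\|\le Cn$, such that the following hold for $\bar f=\int f\,d\gamma$.
\begin{enumerate}
\item[(a)] Run gradient descent from $T$ independent Gaussian points, for any number of steps and with any step sizes in $[0,c/n]$. With probability at least $1-1/T-Te^{-c\sqrt n}$, no iterate has a value below $\bar f-2\sqrt{\log T}-C$.
\item[(b)] With a number of evaluations polynomial in $n$, Algorithm~\ref{alg:anneal} finds a value below $\bar f-cn^{1/4}$ with probability at least $9/10$.
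\end{enumerate}
\end{thm}

\begin{proof}
Put $\omega=1/(100\sqrt n)$, and choose four smooth functions on $\R$.
\begin{itemize}
\item[-] $H$ is even and convex, with $H(s)=|s|$ for $|s|\ge\omega$ and $H''\le C/\omega$.
\item[-] $\chi$ is even and nonincreasing in $|s|$. It equals $1$ for $|s|\le\omega$ and $0$ for $|s|\ge2\omega$, with $|\chi'|\le C/\omega$ and $|\chi''|\le C/\omega^2$.
\item[-] $\zeta$ is nondecreasing, equal to $0$ on $(-\infty,1/4]$ and to $1$ on $[1/2,\infty)$.
\item[-] $\sigma\ge0$ has period $8$ and $\sigma'\le1$, with $\sigma=0$ on $[0,3]$ and $\sigma'=1$ on $[4,5]$.
\end{itemize}
The last two do not depend on $n$. Define
\[
F=\frac1{\sqrt n}\sum_iH(x_i),\qquad Y=\frac1{\sqrt n}\sum_i\chi(x_i),\qquad f=F-\zeta(Y)\,\sigma(F).
\]
Then $F$ is convex and $1$-Lipschitz, $F-C\le f\le F$, and
\begin{equation} \label{eq:grad}
\nabla f=\big(1-\zeta(Y)\sigma'(F)\big)\nabla F-\zeta'(Y)\,\sigma(F)\,\nabla Y .
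\end{equation}
We have $\|F''\|\le C$, while $|\nabla Y|$ and $\|Y''\|$ are at most $C\sqrt n$. The stated bounds on $\nabla f$ and $f''$ follow. Where $Y<1/4$, we have $f=F$. The number of Gaussian coordinates with $|x_i|\le2\omega$ is binomial with mean at most $\sqrt n/60$. By Chernoff's bound, $\gamma(Y\ge1/4)\le e^{-c_0\sqrt n}$ for a universal $c_0>0$.

(a) By (\ref{eq:grad}) we can write $\partial_if=\kappa_i(x)\,x_i$ with $0\le\kappa_i\le C\sqrt n$. With step sizes at most $c/n$, no $|x_i|$ ever increases. So $F$ is nonincreasing and $Y$ is nondecreasing along the iterates, and each step changes $F$ by at most $1$. By Chernoff's bound, with probability at least $1-e^{-c\sqrt n}$ the starting point has at least $\sqrt n/2$ coordinates with $|x_i|\le1/\sqrt n$. Assume this, and let $j$ be the integer for which $F$ starts in $[8j+3,8j+11)$.

Suppose that $F$ later drops below $8j$. While $F\in[8j,8j+3]$ we have $\nabla f=\nabla F$, so a step lowers $F$ by at most its step size. The step sizes used in this interval therefore add up to at least $2$. In each of these steps, a coordinate with $|x_i|>\omega$ moves towards $0$ by the step size divided by $\sqrt n$. Hence all the small coordinates above end up in $[-\omega,\omega]$, and $Y\ge1/2$ from then on. Now (\ref{eq:grad}) reads $\nabla f=(1-\sigma'(F))\nabla F$, which vanishes for $F\in[8j-4,8j-3]$. The iterates cannot jump over this interval.

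In every case, $F$ decreases by at most $15$ in total. Let $\bar F=\int F\,d\gamma\ge\bar f$. By (\ref{eq:conc}), all $T$ starting points have $F\ge\bar F-2\sqrt{\log T}$ with probability at least $1-1/T$. This proves (a).

(b) Take $\eps=1$ and $\tau=e^{-c_0\sqrt n/2}$. Since $W\le Cne^{-c_0\sqrt n}$, Theorem~\ref{thm:upper} applies for large $n$, with $N$ polynomial in $n$. It remains to bound $q_\tau$. By Chebyshev's inequality and (\ref{eq:conc}), the set $A=\{|x|^2\ge n-3\sqrt n,\ F\le\bar F+3\}$ has measure at least $1/2$. For $\beta=\sqrt{c_0}\,n^{-1/4}/4$ and large $n$,
\[
\gamma\big((1-\beta)A\big)=(1-\beta)^n\int_Ae^{(\beta-\beta^2/2)|x|^2}d\gamma\ge\tfrac12e^{-2n\beta^2-3\beta\sqrt n}\ge\tau .
\]
On $(1-\beta)A$, convexity of $F$ gives $f\le F\le(1-\beta)(\bar F+3)+\beta F(0)$. Here $F(0)\le1$ and $\bar F\ge\sqrt{2n/\pi}$. Therefore $q_\tau+1\le\bar F-cn^{1/4}$, and (b) follows because $\bar F\le\bar f+C$.
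\end{proof}

\section{Conclusion and discussion} \label{sec:conclusion}

We have determined what probable convexity contributes to optimization. It allows a randomized algorithm to reach the quantile $L(1-p)/(\eps\log T)$, with a number of evaluations that does not depend on the dimension. Under the Gaussian measure no algorithm improves on this by more than a constant factor. In this form, both general suggestions of \citet{ThanHo13} are correct: probably convex functions can be optimized efficiently, and stochastic algorithms have an exponential advantage over deterministic ones.

Our results have limits that should be kept in mind. They require a log-concave reference measure. The logistic-normal law is not log-concave on the simplex in general, so we make no new claim about the Correlated Topic Model under that law, nor about the Online Frank--Wolfe algorithm. Our polynomial has a high degree, and we do not know the least number of queries at which (\ref{eq:law}) begins to hold. It is also open whether the dependence on $G/\eps$ can be made logarithmic at the price of a polynomial in $n$, as it can for convex functions.

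\begin{thebibliography}{99}

\bibitem[Au and Beck(2001)]{AuBeck01}
S.-K. Au and J.~L. Beck. Estimation of small failure probabilities in high dimensions by subset simulation. \emph{Probabilistic Engineering Mechanics}, 16, 2001.

\bibitem[Belloni et~al.(2015)]{Belloni15}
A.~Belloni, T.~Liang, H.~Narayanan, and A.~Rakhlin. Escaping the local minima via simulated annealing: optimization of approximately convex functions. In \emph{COLT}, 2015.

\bibitem[Cheeger and Colding(1996)]{CheegerColding96}
J.~Cheeger and T.~H. Colding. Lower bounds on Ricci curvature and the almost rigidity of warped products. \emph{Annals of Mathematics}, 144, 1996.

\bibitem[Cordero-Erausquin et~al.(2001)]{CMS01}
D.~Cordero-Erausquin, R.~J. McCann, and M.~Schmuckenschl\"ager. A Riemannian interpolation inequality \`a la Borell, Brascamp and Lieb. \emph{Inventiones Mathematicae}, 146, 2001.

\bibitem[Cotter et~al.(2013)]{Cotter13}
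S.~L. Cotter, G.~O. Roberts, A.~M. Stuart, and D.~White. MCMC methods for functions: modifying old algorithms to make them faster. \emph{Statistical Science}, 28, 2013.

\bibitem[De et~al.(2021)]{De21}
A.~De, S.~Khanna, H.~Li, and M.~NikpeySalekde. Approximate optimization of convex functions with outlier noise. In \emph{NeurIPS}, 2021.

\bibitem[Gopi et~al.(2022)]{Gopi22}
S.~Gopi, Y.~T. Lee, and D.~Liu. Private convex optimization via exponential mechanism. In \emph{COLT}, 2022.

\bibitem[Ho et~al.(1992)]{Ho92}
Y.-C. Ho, R.~S. Sreenivas, and P.~Vakili. Ordinal optimization of DEDS. \emph{Discrete Event Dynamic Systems}, 2, 1992.

\bibitem[Huang et~al.(2025)]{Huang25}
B.~Huang, S.~Mohanty, A.~Rajaraman, and D.~X. Wu. Weak Poincar\'e inequalities, simulated annealing, and sampling from spherical spin glasses. In \emph{STOC}, 2025.

\bibitem[Kalai and Vempala(2006)]{KalaiVempala06}
A.~T. Kalai and S.~Vempala. Simulated annealing for convex optimization. \emph{Mathematics of Operations Research}, 31, 2006.

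\bibitem[Ketterer(2021)]{Ketterer21}
C.~Ketterer. Stability of metric measure spaces with integral Ricci curvature bounds. \emph{Journal of Functional Analysis}, 281, 2021.

\bibitem[Ledoux(2001)]{Ledoux01}
M.~Ledoux. \emph{The Concentration of Measure Phenomenon}. American Mathematical Society, 2001.

\bibitem[Lee et~al.(2021)]{LeeShenTian21}
Y.~T. Lee, R.~Shen, and K.~Tian. Structured logconcave sampling with a restricted Gaussian oracle. In \emph{COLT}, 2021.

\bibitem[Lov\'asz and Simonovits(1993)]{LovaszSimonovits93}
L.~Lov\'asz and M.~Simonovits. Random walks in a convex body and an improved volume algorithm. \emph{Random Structures \& Algorithms}, 4, 1993.

\bibitem[Lov\'asz and Vempala(2007)]{LovaszVempala07}
L.~Lov\'asz and S.~Vempala. The geometry of logconcave functions and sampling algorithms. \emph{Random Structures \& Algorithms}, 30, 2007.

\bibitem[Ma et~al.(2019)]{Ma19}
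Y.-A. Ma, Y.~Chen, C.~Jin, N.~Flammarion, and M.~I. Jordan. Sampling can be faster than optimization. \emph{Proceedings of the National Academy of Sciences}, 116, 2019.

\bibitem[Mangoubi and Vishnoi(2018)]{MangoubiVishnoi18}
O.~Mangoubi and N.~K. Vishnoi. Convex optimization with unbounded nonconvex oracles using simulated annealing. In \emph{COLT}, 2018.

\bibitem[McCann(1997)]{McCann97}
R.~J. McCann. A convexity principle for interacting gases. \emph{Advances in Mathematics}, 128, 1997.

\bibitem[Nemirovski and Yudin(1983)]{NemirovskiYudin83}
A.~Nemirovski and D.~Yudin. \emph{Problem Complexity and Method Efficiency in Optimization}. Wiley, 1983.

\bibitem[Risteski and Li(2016)]{RisteskiLi16}
A.~Risteski and Y.~Li. Algorithms and matching lower bounds for approximately-convex optimization. In \emph{NIPS}, 2016.

\bibitem[R\"ockner and Wang(2001)]{RocknerWang01}
M.~R\"ockner and F.-Y. Wang. Weak Poincar\'e inequalities and $L^2$-convergence rates of Markov semigroups. \emph{Journal of Functional Analysis}, 185, 2001.

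\bibitem[Than and Doan(2015)]{ThanDoan15}
K.~Than and T.~Doan. Guaranteed inference in topic models. arXiv:1512.03308, 2015.

\bibitem[Than and Ho(2013)]{ThanHo13}
K.~Than and T.~B. Ho. Probable convexity and its application to Correlated Topic Models. arXiv:1312.4527, 2013.

\bibitem[Villani(2003)]{Villani03}
C.~Villani. \emph{Topics in Optimal Transportation}. American Mathematical Society, 2003.

\bibitem[Zhang et~al.(2017)]{Zhang17}
Y.~Zhang, P.~Liang, and M.~Charikar. A hitting time analysis of stochastic gradient Langevin dynamics. In \emph{COLT}, 2017.

\end{thebibliography}

\end{document}
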